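# Dynamic Regret via Self-Regression: All Linear Recurrences in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse coding bounds dynamic regret by the square root of the comparator's energy times its sparsity. Such a bound does not improve when the losses are curved, and the dictionaries needed for unknown periodic structure are expensive to run. We remove both limitations with one deterministic algorithm. Against every comparator that piecewise satisfies unknown linear recurrences of total order $k$, its regret is
$$\tilde O\Big(\sqrt{k\cdot\min\{\textstyle\sum_t\|u_t\|^2,\ \sum_t\|u_t-x_t\|^2\}}\Big),$$
where $x_t$ are its own predictions. No separation or stability of the characteristic roots is assumed. For strongly convex losses this gives regret $O(k\log^4T)$, which is optimal up to logarithmic factors. In fixed dimension, the algorithm uses $O(\log^5T)$ amortized arithmetic operations per round, however large $k$ is. It also attains the optimal rates in $T$, up to logarithmic factors, against unknown linear dynamics that are perturbed and drifting. The main idea is to run a long autoregression on the learner's own past predictions.

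## 1 Introduction

Many environments change at every step and are still simple. Tides are sums of a few oscillations, and demand curves combine trends with seasons. Such signals satisfy short linear recurrences. The recurrence is rarely known, it may change, and it only approximates the data. We ask what it costs, in regret and in computation, to do as well as the best recurrence in hindsight.

The setting is Online Convex Optimization (OCO). In round $t$:

1. The learner picks $x_t$ in a closed convex set $\mathcal X\subset\mathbb R^d$.
2. An adversary picks a convex loss $l_t$.
3. The learner pays $l_t(x_t)$ and observes $g_t\in\partial l_t(x_t)$, with $\|g_t\|\le G$.

The dynamic regret against a sequence $u=u_{1:T}$ is
$$\mathrm{Reg}_T(u)=\sum_{t=1}^T l_t(x_t)-\sum_{t=1}^Tl_t(u_t).$$

Zhang, Cutkosky and Paschalidis [ZCP23] proposed to treat $u$ as a signal. If $u$ is $k$-sparse on an orthogonal dictionary and has energy $E=\sum_t\|u_t\|^2$, their sparse coding framework guarantees
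$$\mathrm{Reg}_T(u)\le\tilde O(\sqrt{kE}).\tag{1}$$
With Haar wavelets it runs in $O(d\log T)$ time per round. Two limitations remain.

- **Curvature.** Typically $E=\Theta(T)$, so (1) is of order $\sqrt{kT}$. Under the square loss one should hope for $\tilde O(k)$. The general method with this guarantee [Ger13] has no known efficient implementation.
- **Persistent dynamics.** Periodicity calls for Fourier features, all of which are active in every round. For computational reasons, the experiments in [ZCP23, Appendix E.2] use only a few harmonics of a known period. Moreover, nearby frequencies are far from orthogonal.

Our goal is to obtain the fast rate against all linear recurrences while keeping the time per round polylogarithmic.

### 1.1 Contribution

Call a sequence *$k$-recurrent* on an interval $J$, for $k\ge1$, if some nonzero $(c_0,\dots,c_k)\in\mathbb R^{k+1}$ satisfies
$$\sum_{j=0}^kc_ju_{t-j}=0\quad\text{whenever }[t-k:t]\subset J.$$
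The *order* $\mathrm{ord}(u)$ is the minimum of $\sum_ik_i$ over partitions of time into intervals $J_i$ such that $u$ is $k_i$-recurrent on $J_i$. The following all have order $O(k)$: sequences with $k$ switches, polynomials of degree $k$, sequences of period $k$, and sums of $k$ damped or growing sinusoids.

1. **Energy can be replaced by tracking error.** Theorem 1 proves (1) with $k=\mathrm{ord}(u)$ and with $E$ replaced by $\min\{E,\sum_t\|u_t-x_t\|^2\}$. The bound does not depend on $d$, and the radius of the domain enters only through logarithms.

2. **The time per round is polylogarithmic.** Theorem 2 gives an amortized cost of $O(d^4\log^5T)$ operations, with no dependence on $k$.

3. **The resulting fast rates are near-optimal.** In particular, for every $y_{1:T}$ and every $u\in\mathbb R^{dT}$, a forecaster with no tuning parameters achieves
$$\sum_t\|y_t-x_t\|^2\le\sum_t\|y_t-u_t\|^2+O\big(\mathrm{ord}(u)\cdot\max_t\|y_t\|^2\cdot\log^4T\big).$$
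We also treat perturbed and drifting dynamics, and prove lower bounds.

| Algorithm | Comparators | Lipschitz loss | Square loss | Time per round, fixed $d$ |
|---|---|---|---|---|
| Haar OLR [ZCP23] | $k$ switches | $\tilde O(\sqrt{kE})$ | no faster rate given | $O(\log T)$ |
| Adaptive regret [HS09] | $k$ switches | – | $\tilde O(k)$ | $\mathrm{polylog}\,T$ |
| Sparse weights [Ger13] | $k$-sparse | – | $\tilde O(k)$ | not known to be polynomial |
| **This paper** | order $k$ | $\tilde O(\sqrt{kE})$ | $\tilde O(k)$ | $O(\log^5T)$, amortized |

To our knowledge, no published algorithm combines $\tilde O(k)$ regret against order-$k$ recurrences with polylogarithmic time per round, even under stochastic noise.

### 1.2 Related work

**Dynamic OCO.** The signal viewpoint of [ZCP23] was developed further in [JO24]. For curved losses, optimal path length bounds are due to Baby and Wang [BW21]. Wang, Zhao and Zhou [WZZ26] handle general domains and polynomial trends of fixed degree. In these results the recurrence is known. Hall and Willett [HW15] allow unknown dynamics by covering a parametric family, at a cost exponential in the number of parameters.

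**Unknown recurrences.** Denoising a solution of an unknown recurrence is a problem of Nemirovski; see [JN09]. The closest work to ours is by Ostrovskii [Ost24], who obtains near-minimax offline estimation under Gaussian noise by convex programming. Lemma 4 is his reproducing filter, written for vector sequences. He also shows that exact *causal* filters of length $n$ can require squared norm of order $k^2/n$. Lemma 5 achieves $\tilde O(k/n)$ by allowing a very small error.

**Linear dynamical systems.** Spectral filtering and its successors [HLS+18, MH26, RAH26] predict systems driven by inputs, which we do not treat. The guarantees we know of in that line restrict the spectrum or the way the data are generated.

**Borrowed techniques.** Choosing predictions to neutralize a family of tests is defensive forecasting [VTS05]. We use the quadratic surrogates and learning rate grid of MetaGrad [vEK16], dyadic intervals [DGS15], and the gradient correction of [Cut20]. For static comparators, Cutkosky and Orabona [CO18] obtain fast rates by centering a parameter-free learner at an average of its own iterates. Self-regression replaces that average by a learned filter, and resembles output-error identification [Lan76]. The implementation uses displacement structure [KS95], the divide-and-conquer Schur algorithm [AG88], and online convolution [FS74].

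### 1.3 Notation

We write $\lesssim$ for inequality up to an absolute constant. Norms are Euclidean for vectors and sequences, and operator norms for matrices. A subscript $I$ restricts a norm or inner product to the rounds in $I$. For an interval $I$, the concentric intervals of three and five times its length are $3I$ and $5I$.

A *filter* $\Phi$ is a finitely supported sequence of $d\times d$ matrices, with
$$(\Phi*x)_t=\sum_s\Phi_sx_{t-s},\qquad\hat\Phi(\omega)=\sum_s\Phi_se^{is\omega},\qquad\|\Phi\|_F^2=\sum_s\|\Phi_s\|_F^2 .$$
Integrals over $\omega$ use the uniform probability measure on $[0,2\pi]$.

## 2 The general testing framework

### 2.1 Setting

Assume that $0\in\mathcal X$ and that $\mathcal X$ lies in the ball of radius $D$ about the origin. The algorithm receives $D$, $G$, a horizon bound $T\ge2$, and a hyperparameter $\varepsilon\in(0,D]$. Put
$$\Lambda=\lceil20\log_2(DT/\varepsilon)\rceil .$$
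The rates quoted above take $D/\varepsilon\le\mathrm{poly}(T)$. In the algorithm and its lemmas, we rescale so that $G=\varepsilon=1$ and $D\ge1$.

After each round the algorithm forms a *residual* $r_t$, a corrected version of $-g_t$ with $\|r_t\|\le1$. A *test* is a nonnegative sequence with $W_0=1$ and
$$W_t-W_{t-1}\le\langle r_t,\delta_t(x_t)\rangle,$$
where the continuous *drift* $\delta_t:\mathbb R^d\to\mathbb R^d$ is known before round $t$. Each test is designed to grow when the residuals show a particular pattern.

### 2.2 Main result

**Algorithm 1.** The input is a family of $M$ tests and a number $N\ge M+T$. In round $t$:

1. Let $\Gamma_t(x)$ be the sum of all drifts at $x$, minus $Nx$.
2. Find $x_t\in\mathcal X$ and $\nu_t$ in the normal cone of $\mathcal X$ at $x_t$ such that $\|\Gamma_t(x_t)-\nu_t\|\le1$. Play $x_t$.
3. Let $r_t$ be the projection of $-g_t$ onto $\{r:\langle r,\nu_t\rangle\le0\}$, and update the tests.

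Step 2 is feasible by Brouwer's theorem, applied to $x\mapsto\mathrm{Proj}_{\mathcal X}(x+\Gamma_t(x))$. For our tests it is a convex problem.

**Lemma 1.** *In every round, $\|r_t\|\le1$, and $\langle g_t,x_t-u\rangle\le\langle r_t,u-x_t\rangle$ for all $u\in\mathcal X$. Moreover,*
$$-\sum_{s\le t}\langle r_s,x_s\rangle\le1,\qquad\sum_{\mathrm{tests}}W_t\le N(1+DT).$$

## 3 The self-regression algorithm

### 3.1 Two families of tests

Let $\mathcal I$ consist of the intervals $[jn+1:(j+1)n]\subset[1:T]$, where $n$ is a power of two and $j\ge1$. Each test belongs to some $I\in\mathcal I$. Outside $I$ it stays constant and has zero drift. Below, $n=|I|$.

**Spectral tests.** These detect oscillations in the residuals. Let $B$ be the least power of two with $B\ge16\Lambda^2$. Split $I$ into blocks of length $b=\max\{1,n/B\}$, and put $\theta=\sqrt{\Lambda/n}$. There is one test for each of the $8n$ multiples $\omega$ of $2\pi/(8n)$.

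For $t$ in the block $[a+1:a+b]$, define
$$S=\theta\sum_{s\in I,\,s\le a}r_se^{i\omega s},\qquad\Delta_t=\theta\sum_{a<s\le t}r_se^{i\omega s},\qquad\beta=\frac{\tanh\|S\|}{\|S\|}\,S,$$
with $\beta=0$ if $S=0$. Set
$$W_t=W_a\,\frac{1+\mathrm{Re}\langle\beta,\Delta_t\rangle+\|\Delta_t\|^2+\theta^2(a+b-t)}{1+\theta^2b}.$$
This is positive because $\|\beta\|\le1$. Expanding $\|\Delta_t\|^2$ shows that it is a test, with drift
$$\delta_t=\frac{\theta W_a}{1+\theta^2b}\,\mathrm{Re}\big[(\beta+2\Delta_{t-1})e^{-i\omega t}\big].\tag{2}$$

**Regression tests.** These detect whether a filtered version of the learner's own past would have done better. There is one for each $\eta\in\{2^j:|j|\le\Lambda\}$. For $t,s\in I$, define pseudo-labels and a kernel matrix by
$$\tilde y_t=x_t+\frac{r_t}{4\eta},\qquad K_{ts}=\mathbf 1[t=s]+\frac{\eta^2}{n}\sum_{j=1}^n\langle x_{t-j},x_{s-j}\rangle.$$
With "$<t$" denoting the earlier rounds of $I$, the ridge prediction and its pivot are
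$$m_t=\sum_{s<t}\big(K_{t,<t}K_{<t,<t}^{-1}\big)_s\,\tilde y_s,\qquad\kappa_t=K_{tt}-K_{t,<t}K_{<t,<t}^{-1}K_{<t,t}\ge1.$$
Both are known before round $t$. Let $\alpha_t(x)=\eta(m_t-x)/\kappa_t$, and let $\mathrm{clip}$ be the projection onto the ball of radius $1/2$. Set
$$W_t=W_{t-1}\big(1+\langle r_t,\mathrm{clip}\,\alpha_t(x_t)\rangle\big),\qquad\delta_t(x)=W_{t-1}\,\mathrm{clip}\,\alpha_t(x).$$

**Algorithm 2** is Algorithm 1 with these two families and $N=5T\Lambda$.

This choice of $N$ is valid, since $M\le8T\log_2T+2T(2\Lambda+1)$ and $\Lambda\ge20$. Lemma 1 then gives
$$\sum_{\mathrm{tests}}W_t\le10\Lambda DT^2\le e^\Lambda/2.\tag{3}$$

### 3.2 Main result

**Theorem 1 (Regret).** *Let $u\in\mathcal X^T$, and let $u=v+\sum_jz^{(j)}$ be any finite decomposition in $\mathbb R^{dT}$. Algorithm 2 guarantees*
$$\sum_{t=1}^T\langle g_t,x_t-u_t\rangle\lesssim\varepsilon G+G\Lambda^2\sqrt{\mathrm{ord}(v)}\,\min\{\|v\|,\|v-x\|\}+G\Lambda\sum_j\sqrt{\mathrm{ord}(z^{(j)})}\,\|z^{(j)}\|.$$
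*The same bound holds on every prefix of the game.*

**Theorem 2 (Computation).** *For every $t\le T$, the first $t$ rounds of Algorithm 2 can be run with $O(td^4\Lambda^5)$ operations and $O(td^2\Lambda)$ projections onto $\mathcal X$. Real arithmetic and elementary functions have unit cost.*

Taking $v=u$ gives the bound in the abstract. Alternatively, for dyadic $T$, take $v=0$ and let the $z^{(j)}$ be the Haar components of $u$, each of order at most four. Up to logarithmic factors, this recovers the bound in [ZCP23, Appendix D.3], from which their path length and switching bounds follow. Unlike theirs, our algorithm needs a radius, but taking $D=\varepsilon T^{100}$ affects only constants.

**Corollary 1 (Curved losses).** *If the losses are $\mu$-strongly convex on $\mathcal X$, then without knowing $\mu$, Algorithm 2 guarantees for all $u\in\mathcal X^T$*
$$\mathrm{Reg}_T(u)\lesssim\varepsilon G+\mathrm{ord}(u)\,G^2\Lambda^4/\mu .$$

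**Corollary 2 (Unconstrained forecasting).** *Let $l_t(x)=\|x-y_t\|^2$ and $Y=\max_{t\le T}\|y_t\|$. Without knowing $T$ or $Y$, a restarted version of Algorithm 2 guarantees, for all $T\ge2$ and all $u\in\mathbb R^{dT}$,*
$$\mathrm{Reg}_T(u)\lesssim\mathrm{ord}(u)\,Y^2\log^4T.$$
*It uses $O(Td^4\log^5T)$ operations in total.*

**Example 1 (Unresolved frequencies).** Let $u$ be a bounded sum of $k$ sinusoids, whose frequencies may be much closer than $1/T$. Its path length and energy can both be of order $T$. Path length bounds are then vacuous, and an energy bound gives $\tilde O(\sqrt{kT})$. Corollary 2 gives $\tilde O(k)$. Even for $k=T^{0.9}$, a round costs only $O(\log^5T)$ amortized operations.

Exact recurrences are not required. Suppose that
$$u_t=Cs_t,\qquad s_{t+1}=A_ts_t+w_t,\qquad s_t\in\mathbb R^k.\tag{4}$$
Assume that, for some norm $|\cdot|$ on $\mathbb R^k$, we have $|s_t|\le1$, $|A_t|_{\mathrm{op}}\le1$, and $\|Cs\|\le|s|$ for all $s$. Let $P\ge\sum_t|w_t|$ and $V\ge\sum_t|A_{t+1}-A_t|_{\mathrm{op}}$. The learner knows none of these objects.

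**Corollary 3 (Drifting dynamics).** *Let the losses be $\mu$-strongly convex and let $\varepsilon\le1$. For all $u\in\mathcal X^T$ of the form (4), with constants depending only on $G$ and $\mu$,*
$$\mathrm{Reg}_T(u)=O\Big(\Lambda^4\big(k+k^{2/3}P^{2/3}T^{1/3}+k^{4/5}V^{2/5}T^{3/5}\big)\Big).$$

**Proposition 1 (Lower bound).** *Consider the scalar square loss with labels in $[-1,1]$, and let $k\le T$. The minimax regret against (4) is $\Omega(\min\{T,\ k+k^{2/3}P^{2/3}T^{1/3}\})$, even when $V=0$. For $k\ge2$ it is also $\Omega(\min\{T,\ V^{2/5}T^{3/5}\})$.*

Thus Corollaries 1 and 2 are optimal up to logarithmic factors. So is Corollary 3 when its bound is sublinear, except possibly for the power of $k$ in the last term.

**Proof sketch.** Let $v$ be $k$-recurrent around an interval of length $n$, and put $e=v-x$. We construct a strictly causal filter $\Phi$ with bounded frequency response, $\|\Phi\|_F^2=\tilde O(k/n)$, and $\Phi*v\approx v$. Then
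$$\langle r,e\rangle\approx\langle r,\Phi*e\rangle+\langle r,\Phi*x-x\rangle .$$
The spectral tests keep the Fourier transform of $r$ below $\tilde O(\sqrt n)$, so the first term is $\tilde O(\sqrt k\|e\|)$.

The second term is the regret against an autoregression with $n$ lags. Its cost is a log-determinant, which would be of order $n$ if the regressors were noisy observations. Our regressors are shifts of $x=v-e$. The shifts of $v$ have rank at most $k$, so the log-determinant is at most $\tilde O(k)+\eta^2\|e\|^2$. Tuning $\eta$ again gives $\tilde O(\sqrt k\|e\|)$.

The algorithm never estimates a frequency or selects a support. It only needs convolutions and Gaussian elimination on nearly Toeplitz matrices, and both can be done online in near-linear total time.

## 4 Conclusion

For linear recurrences, the energy in the sparse coding bound can be replaced by the tracking error, at polylogarithmic cost per round. Several questions remain.

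- Can the time be made linear in $d$ while the regret stays independent of $d$?
- Theorem 2 is amortized, assumes exact arithmetic, and uses memory nearly linear in $T$. We have not analyzed finite precision.
- The powers of $\log T$ are unlikely to be sharp.
- Order is not subadditive: $k$ sinusoids plus a signal with $k$ jumps can have order about $k^2$. Is regret $\tilde O(k)$ efficiently attainable against such sums?

# Appendix

**Organization.** Appendix A analyzes the tests. Appendix B constructs the filters and proves Theorem 1. Appendix C proves Theorem 2. Appendix D proves the corollaries and the lower bound. In Appendices A–C, $G=\varepsilon=1$.

## A Detail on the tests

**Proof of Lemma 1.** The residual is a projection onto a convex set containing $0$, so $\|r_t\|\le1$. Also $-g_t=r_t+\lambda\nu_t$ for some $\lambda\ge0$, and $\langle\nu_t,u-x_t\rangle\le0$ for $u\in\mathcal X$. This gives the first assertion.

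Next, $\langle r_t,\Gamma_t(x_t)\rangle\le\langle r_t,\nu_t\rangle+1\le1$. Summing over rounds,
$$\sum_{\mathrm{tests}}W_t-N\sum_{s\le t}\langle r_s,x_s\rangle\le M+t\le N.$$
The remaining claims follow from $W_t\ge0$ and $\langle r_s,x_s\rangle\le D$. ∎

**Lemma 2 (Flat spectrum).** *For $I\in\mathcal I$ of length $n$, the function $\hat r_I(\omega)=\sum_{t\in I}r_te^{i\omega t}$ satisfies $\sup_\omega\|\hat r_I(\omega)\|\le4\sqrt{\Lambda n}$. Hence, for every filter $\Phi$ supported on $[-n:n]$ and every sequence $z$,*
$$|\langle r,\Phi*z\rangle_I|\le4\sqrt{\Lambda n}\,\|\Phi\|_F\,\|z\|_{3I}.\tag{5}$$

*Proof.* We induct on $n$. If $n<\Lambda$, the trivial bound $n$ suffices. Otherwise, every completed block has $\|\Delta\|\le1$. For $b=1$ this holds because $\theta\le1$. For $b=n/B$, the block belongs to $\mathcal I$, and induction gives $\|\Delta\|\le4\theta\sqrt{\Lambda b}=4\Lambda/\sqrt B\le1$.

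View $\mathbb C^d$ as a real Euclidean space. The Hessian of $S\mapsto\cosh\|S\|$ has norm $\cosh\|S\|$, and $\cosh\|S+\tau\Delta\|\le e^\tau\cosh\|S\|$ for $\tau\in[0,1]$. Since $\int_0^1(1-\tau)e^\tau d\tau<1$, Taylor's formula gives
$$\cosh\|S+\Delta\|\le\cosh\|S\|\,\big(1+\mathrm{Re}\langle\beta,\Delta\rangle+\|\Delta\|^2\big).$$
Multiply over the blocks and apply (3). At each grid frequency,
$$\cosh(\theta\|\hat r_I(\omega)\|)\le W_{\max I}\,(1+\theta^2b)^{n/b}\le e^{2\Lambda}/2,$$
so $\|\hat r_I(\omega)\|\le2\sqrt{\Lambda n}$.

Up to a unimodular factor, $\hat r_I$ is a polynomial in $e^{i\omega}$ of degree less than $n$. By Bernstein's inequality, the derivative of that polynomial is at most $n$ times its supremum. Every frequency is within $\pi/(8n)$ of the grid, so the supremum is at most twice the grid maximum.

For (5), set $z$ to zero outside $3I$, and apply Parseval and Cauchy–Schwarz. ∎

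We will use the following fact twice. Imposing a $k$-recurrence on $q\ge k$ consecutive terms gives $q-k$ independent linear relations. Therefore its scalar solutions form a space of dimension $k$, and the terms of any vector solution span a space of dimension at most $k$.

**Lemma 3 (Self-regression).** *Let $I\in\mathcal I$ have length $n$, with $3I\subset[1:T]$. Let $v$ be $k$-recurrent on $3I$, and put $e=v-x$. For every grid value $\eta$ and every real filter $\Phi$ supported on $[1:n]$,*
$$\langle r,\Phi*x-x\rangle_I\le2\eta\|\Phi*x-x\|_I^2+\eta\|e\|_{3I}^2+\frac{2n\|\Phi\|_F^2+2k\Lambda}{\eta}.$$

*Proof.* For $\|r\|\le1$ and every $\alpha$,
$$\log(1+\langle r,\mathrm{clip}\,\alpha\rangle)\ge\langle r,\alpha\rangle-2\|\alpha\|^2 .$$
If $\|\alpha\|\le1/2$, this follows from $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. Beyond radius $1/2$, the left side is constant along rays and the right side decreases. Writing $\alpha_t=\alpha_t(x_t)$, we get from (3) that
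$$\sum_{t\in I}\big(\langle r_t,\alpha_t\rangle-2\|\alpha_t\|^2\big)\le\Lambda.\tag{6}$$

Let $X$ be the $n\times dn$ matrix with rows $(x_{t-1},\dots,x_{t-n})$ for $t\in I$. Then $K=\mathrm{Id}+(\eta^2/n)XX^\top$. Let $\tilde Y$ have rows $\tilde y_t$. The $LDL^\top$ factorization of $K$ gives $\prod_t\kappa_t=\det K$ and
$$\sum_{t\in I}\frac{\|\tilde y_t-m_t\|^2}{\kappa_t}=\mathrm{tr}(\tilde Y^\top K^{-1}\tilde Y)\le\|\tilde y-\Phi*x\|_I^2+\frac n{\eta^2}\|\Phi\|_F^2.\tag{7}$$
The inequality holds because the trace is the minimum of this ridge objective over $\Phi$.

With $f=\Phi*x-x$, we have
$$\frac{2\eta^2\|\tilde y_t-m_t\|^2}{\kappa_t}=\frac{\|r_t\|^2}{8\kappa_t}-\langle r_t,\alpha_t\rangle+2\kappa_t\|\alpha_t\|^2,$$
$$2\eta^2\|\tilde y_t-(\Phi*x)_t\|^2=\frac{\|r_t\|^2}8-\eta\langle r_t,f_t\rangle+2\eta^2\|f_t\|^2.$$
Substitute these into (7). Using (6), $\kappa_t\ge1$ and $1-1/\kappa_t\le\log\kappa_t$,
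$$\eta\langle r,f\rangle_I\le2\eta^2\|f\|_I^2+2n\|\Phi\|_F^2+\Lambda+\tfrac18\log\det K.$$

Finally, write $X=X_v-X_e$, where the two matrices are built from $v$ and $e$ in the same way. All columns of $X_v$ satisfy one $k$-recurrence, so its rank is at most $k$. Hence the singular values obey $\sigma_{k+j}(X)\le\sigma_j(X_e)$. Since $\sigma_1(X)\le nD$ and $\|X_e\|_F^2\le n\|e\|^2_{3I}$,
$$\log\det K\le k\log(1+\eta^2nD^2)+\eta^2\|e\|_{3I}^2\le2k\Lambda+\eta^2\|e\|^2_{3I}.$$
Substituting and dividing by $\eta$ completes the proof. ∎

## B Detail on the regret bound

### B.1 Filters

**Lemma 4 (after [Ost24]).** *Let $v$ be $k$-recurrent on $J$, and let $1\le p\le|J|$. There is a real filter $\Psi$ supported on $[1-p:p-1]$ such that*
$$0\preceq\hat\Psi(\omega)\preceq\mathrm{Id},\qquad\|\Psi\|_F^2\le\int\mathrm{tr}\,\hat\Psi\le k/p,$$
*and $(\Psi*v)_t=v_t$ whenever $[t-p+1:t+p-1]\subset J$.*

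*Proof.* The windows $(v_{s+1},\dots,v_{s+p})\in\mathbb R^{dp}$ lying in $J$ satisfy the recurrence as $s$ varies. So they span a space of dimension at most $k$. Let $\Pi$ be the orthogonal projector onto this space, with $d\times d$ blocks $\Pi_{ab}$. Define $\Psi_s=p^{-1}\sum_{a-b=s}\Pi_{ab}$.

Then $\hat\Psi(\omega)=U^*\Pi U$, where $U$ is the isometry with blocks $p^{-1/2}e^{-ib\omega}\mathrm{Id}$. This gives $0\preceq\hat\Psi\preceq\mathrm{Id}$. Therefore
$$\|\Psi\|_F^2=\int\mathrm{tr}\,\hat\Psi^2\le\int\mathrm{tr}\,\hat\Psi=\mathrm{tr}\,\Pi/p\le k/p.$$
Since $\Pi$ fixes every window, $\sum_b\Pi_{ab}v_{t-a+b}=v_t$ for each $a$. Averaging over $a$ proves the last claim. ∎

The next proof uses the matrix Fejér–Riesz theorem [Ros68]. It states that if a matrix trigonometric polynomial $Q$ of degree $q$ is positive definite everywhere, then $Q(\omega)=F(e^{i\omega})^*F(e^{i\omega})$ for a matrix polynomial $F$ of degree at most $q$ whose determinant has no zero in the closed unit disk.

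**Lemma 5 (Causal filter).** *Let $|I|=n\ge16k\Lambda^2$, and let $v$ be $k$-recurrent on $5I$. There is a real filter $\Phi$ supported on $[1:n]$ with*
$$\sup_\omega\|\mathrm{Id}-\hat\Phi(\omega)\|\le2,\qquad\|\Phi\|_F^2\le\frac{32k\Lambda^2}n,\qquad\|v-\Phi*v\|_I\le2e^{-\Lambda}\|v\|_{5I}.$$

*Proof.* Take $\Psi$ from Lemma 4 with $J=5I$ and $p=\lceil n/(4\Lambda)\rceil$. Put $\gamma=2k\Lambda/p\le1/2$, and factor
$$(\mathrm{Id}-\hat\Psi/2)^{4\Lambda}=F^*F.$$
Then $\deg F\le4\Lambda(p-1)\le n$. Also $\|F\|\le1$ on the circle, and hence $\|F(0)\|\le1$. The function $\log|\det F|$ is harmonic on the disk, and $\log(1-s/2)\ge-s$ on $[0,1]$. Thus
$$\log|\det F(0)|=2\Lambda\int\log\det(\mathrm{Id}-\hat\Psi/2)\ge-\gamma.$$
The singular values $\sigma_j\le1$ of $F(0)$ therefore satisfy $\sigma_j^{-1}\le e^\gamma\le2$, and
$$\sum_j(\sigma_j^{-2}-1)\le\prod_j\sigma_j^{-2}-1\le e^{2\gamma}-1\le4\gamma.$$

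Define $\Phi$ by $\mathrm{Id}-\hat\Phi(\omega)=F(0)^{-1}F(e^{i\omega})$. It is supported on $[1:n]$, and the first bound holds. By Parseval,
$$d+\|\Phi\|_F^2=\int\|F(0)^{-1}F\|_F^2\le\sum_j\sigma_j^{-2}\le d+4\gamma,$$
which gives the second bound.

For the third, set $v$ to zero outside $5I$. Since $\Lambda(p-1)\le n$, applying $\Psi$ a total of $\Lambda$ times leaves $v$ unchanged on $3I$. So on $I$, the sequence $v-\Phi*v$ is obtained from $v$ by the filter with response $(\mathrm{Id}-\hat\Phi)\hat\Psi^\Lambda$. This response has norm at most
$$2\|F\hat\Psi^\Lambda\|=2\|(\mathrm{Id}-\hat\Psi/2)^{2\Lambda}\hat\Psi^\Lambda\|\le2\max_{0\le s\le1}(se^{-s})^\Lambda=2e^{-\Lambda}.$$

Finally, replacing each coefficient of $\Phi$ by its real part preserves all three bounds. ∎

### B.2 Proof of Theorem 1

**Step 1: partition.** Fix an interval $J\subset[1:T]$, and take the maximal dyadic intervals $I$ with $5I\subset J$. They belong to $\mathcal I$, and they partition $J$ apart from at most four points.

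If such an $I$ has length $n$, its parent fails the condition, so some point outside $J$ is within $5n$ of $I$. Thus every point of $3I$ is at distance in $(n,7n]$ from the complement of $J$. It follows that there are at most $14$ intervals of each length, hence $O(\Lambda)$ in total. It also follows that each point lies in at most nine of the sets $3I$.

**Step 2: energy.** Let $z$ be $k$-recurrent on $J$. For an interval $I$ from Step 1, apply Lemma 4 with $p=|I|$, and then (5):
$$|\langle r,z\rangle_I|=|\langle r,\Psi*z\rangle_I|\le4\sqrt{k\Lambda}\,\|z\|_{3I}.$$
Each leftover point contributes at most $\|z_t\|$. By Step 1 and Cauchy–Schwarz, $|\langle r,z\rangle_J|\lesssim\Lambda\sqrt k\|z\|_J$. Applying Cauchy–Schwarz again over the pieces of an optimal partition, every sequence $z$ satisfies
$$|\langle r,z\rangle|\lesssim\Lambda\sqrt{\mathrm{ord}(z)}\,\|z\|.\tag{8}$$
Together with Lemma 1, this gives
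$$\langle r,v-x\rangle\lesssim1+\Lambda\sqrt{\mathrm{ord}(v)}\,\|v\|.\tag{9}$$

**Step 3: tracking error.** With $e=v-x$, we claim that
$$\langle r,e\rangle\lesssim1+\Lambda^2\sqrt{\mathrm{ord}(v)}\,\|e\|.\tag{10}$$
If $\|v\|>2D\sqrt T$, then $\|v\|\le2\|e\|$ and (9) suffices. So assume $\|v\|\le2D\sqrt T$, which implies $\|e\|\le3D\sqrt T$.

Let $v$ be $k$-recurrent on $J$, and let $I$ be an interval of length $n$ from Step 1. We show that
$$\langle r,e\rangle_I\lesssim\sqrt{k\Lambda^3}\,\|e\|_{3I}+T2^{-\Lambda}.\tag{11}$$
If $n<16k\Lambda^2$, this follows from $\|r\|_I\le\sqrt n$. Otherwise take $\Phi$ from Lemma 5, and put $\rho=v-\Phi*v$. Then $\|\rho\|_I\le4D\sqrt Te^{-\Lambda}\le2^{-\Lambda}$. On $I$,
$$e=(\Phi*x-x)+\Phi*e+\rho.$$
The last term contributes at most $\sqrt T2^{-\Lambda}$ to $\langle r,e\rangle_I$. By (5), the middle term contributes $O(\sqrt{k\Lambda^3}\|e\|_{3I})$.

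For the first term, $\Phi*x-x=(e-\Phi*e)-\rho$, so its norm on $I$ is at most $2\|e\|_{3I}+2^{-\Lambda}$. Lemma 3 gives, for every grid value $\eta$,
$$\langle r,\Phi*x-x\rangle_I\lesssim\eta\|e\|^2_{3I}+k\Lambda^2/\eta+2^{-\Lambda}.$$
Let $\eta_*=\sqrt k\Lambda/\|e\|_{3I}\in[2^{-\Lambda},\infty]$, and choose the largest grid value $\eta\le\eta_*$. Then $1/\eta\le2/\eta_*+2^{-\Lambda}$. Since $k\Lambda^2\le T$, this proves (11).

Now sum (11) as in Step 2. There are at most $T$ intervals and $T^22^{-\Lambda}\le1$, so (10) follows.

**Step 4: conclusion.** By Lemma 1,
$$\sum_t\langle g_t,x_t-u_t\rangle\le\langle r,v-x\rangle+\sum_j\langle r,z^{(j)}\rangle.$$
Apply (8), (9) and (10). On a prefix of the game, the argument uses only intervals inside that prefix, so it applies unchanged. ∎

The assumption $u_t\in\mathcal X$ was used only in Step 4. It can be dropped if $r_t=-g_t$ in every round.

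## C Detail on the computation

We use *online convolution* [FS74]. Suppose a scalar filter $(a_j)$ is known and $f_1,\dots,f_n$ arrive one at a time. Then each sum $\sum_{s<t}f_sa_{t-s}$ can be produced before $f_t$ arrives, at total cost $O(n\log^2(2n))$. To do so, whenever the left half of a dyadic interval is complete, add its contribution to the right half using the FFT. Matrix filters are handled entrywise.

### C.1 Spectral tests

Fix $I$ of length $n$. At the start of a block $[a+1:a+b]$, FFTs of length $8n$ update $S$, $\beta$ and $W_a$ at all grid frequencies. Put $w(\omega)=\theta W_a(\omega)/(1+\theta^2b)$. By (2), the sum of the drifts is
$$\mathrm{Re}\sum_\omega w(\omega)\beta(\omega)e^{-i\omega t}+2\theta\sum_{a<s<t}r_s\sum_\omega w(\omega)\cos(\omega(t-s)).$$
The first term is computed for the whole block by FFT. The second is an online convolution, whose filter is also computed by FFT. There are $O(\Lambda^2)$ blocks, so all spectral tests of $I$ together cost $O(dn\Lambda^3)$.

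### C.2 Regression tests

Fix $(I,\eta)$, and renumber the rounds of $I$ as $1,\dots,n$. Let $Z$ be the $n\times n$ downward shift.

**Displacement structure.** For $t,s\ge2$,
$$K_{ts}-K_{t-1,s-1}=\frac{\eta^2}n\big(\langle x_{t-1},x_{s-1}\rangle-\langle x_{t-n-1},x_{s-n-1}\rangle\big).$$
Let $H$ have first row $(K_{11}/2,1,0,0)$ and later rows $(K_{t1},0,x_{t-1}^\top,x_{t-n-1}^\top)$. Then
$$K-ZKZ^\top=H\mathsf SH^\top,\qquad\mathsf S=\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus\frac{\eta^2}n\mathrm{Id}\oplus\Big(-\frac{\eta^2}n\mathrm{Id}\Big).$$
Row $t$ of $H$ is available before round $t$. In particular, the entries $K_{t1}$ come from an online convolution of $x$ with the known filter $(x_{1-j})_{j=1}^n$.

**One elimination step.** Let $K^{(t)}$ and $\tilde Y^{(t)}$ be the result of eliminating the first $t-1$ variables, padded with zeros. Then $K^{(t)}_{tt}=\kappa_t$, and row $t$ of $\tilde Y^{(t)}$ is $(\tilde y_t-m_t)^\top$. Starting from $H^{(1)}=H$, we maintain a matrix $H^{(t)}$ whose first $t-1$ rows vanish and which satisfies
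$$K^{(t)}-ZK^{(t)}Z^\top=H^{(t)}\mathsf SH^{(t)\top}.\tag{12}$$

Let $h$ be row $t$ of $H^{(t)}$. Column $t$ of $ZK^{(t)}Z^\top$ vanishes. So column $t$ of $K^{(t)}$ is $H^{(t)}\mathsf Sh^\top$, and $\kappa_t=h\mathsf Sh^\top$. With $R=\mathsf Sh^\top h/\kappa_t$, elimination gives
$$K^{(t+1)}=K^{(t)}-H^{(t)}R\,\mathsf SH^{(t)\top}.$$
Define
$$H^{(t+1)}=H^{(t)}(\mathrm{Id}-R)+ZH^{(t)}R.$$
Its first $t$ rows vanish because $hR=h$. Since $R\mathsf S=\mathsf SR^\top=R\mathsf SR^\top$,
$$H^{(t+1)}\mathsf SH^{(t+1)\top}=H^{(t)}(\mathsf S-R\mathsf S)H^{(t)\top}+ZH^{(t)}R\,\mathsf SH^{(t)\top}Z^\top,$$
which is (12) at $t+1$.

Encode the rows of $[H^{(t)},\tilde Y^{(t)}]$ as the coefficients of $\zeta,\dots,\zeta^n$ in a row-vector polynomial $\mathcal R_t(\zeta)$. Modulo $\zeta^{n+1}$, the step becomes
$$\mathcal R_{t+1}=\mathcal R_tM_t,\qquad M_t(\zeta)=\begin{pmatrix}\mathrm{Id}-R+\zeta R&-\mathsf Sh^\top(\tilde y_t-m_t)^\top/\kappa_t\\0&\mathrm{Id}\end{pmatrix}.$$
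The matrix $M_t$ has size $3d+2$ and degree one. It is determined by coefficient $t$ of $\mathcal R_t$.

**Online recursion.** For each dyadic interval $[a:a']\subset[1:n]$, define a procedure that receives coefficients $a,\dots,a'$ of $\mathcal R_a$ one at a time, and finally returns $M_a\cdots M_{a'}$. The earlier coefficients of $\mathcal R_a$ are zero.

On a singleton, the procedure forms $M_a$. On a longer interval, it does the following.

1. It passes its stream to the left child, which returns a product $L$.
2. It passes the coefficients of $\mathcal R_aL$ to the right child. Since $L$ is now known, this is an online convolution.
3. It multiplies the two returned products by FFT.

A node of length $q$ costs $O(d^3q\log^2(2q))$, excluding its children. The total cost is $O(d^3n\Lambda^3)$.

It remains to obtain $m_t$ before $\tilde y_t$ is known. The last $d$ rows of any product of the $M_s$ are $(0,\mathrm{Id})$. Hence $\tilde y_t$ enters coefficient $t$ of each stream only by addition to the label part. We first evaluate these $O(\Lambda)$ coefficients with $\tilde y_t=0$, and the leaf then holds $(h,-m_t^\top)$. After the round, we add $\tilde y_t$ to each of them and advance the convolutions.

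### C.3 The prediction step

The map $\mathrm{clip}$ is the gradient of a convex Huber function, and the spectral drifts do not depend on $x$. So $\Gamma_t=-\nabla f$ for an explicit convex function $f$. By (3), a known number $L_0=e^{O(\Lambda)}$ bounds both the smoothness constant of $f$ and its gradient on the ball of radius $D$. Evaluating $f$ and $\nabla f$ costs $O(d\Lambda^2)$.

Minimize $f+L_0\,\mathrm{dist}(\cdot,\mathcal X)$ over this ball to accuracy $1/(8L_0)$. The ellipsoid method, or bisection if $d=1$, needs $O(d^2\Lambda)$ steps. Each step uses $O(d^2+d\Lambda^2)$ operations and one projection. Projecting the result gives $x'\in\mathcal X$ with $f(x')\le\min_{\mathcal X}f+1/(8L_0)$. Set
$$x_t=\mathrm{Proj}_{\mathcal X}\big(x'+\Gamma_t(x')/L_0\big),\qquad\nu_t=\Gamma_t(x')+L_0(x'-x_t).$$
Then $\nu_t$ is normal to $\mathcal X$ at $x_t$. This gradient step decreases $f$ by at least $L_0\|x_t-x'\|^2/2$, so $\|x_t-x'\|\le1/(2L_0)$. Therefore $\|\Gamma_t(x_t)-\nu_t\|\le1$, as required.

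**Proof of Theorem 2.** Every interval in $\mathcal I$ that starts by round $t$ lies in $[1:2t]$. These intervals have total length $O(t\Lambda)$, and each has $O(\Lambda)$ regression tests. Hence the spectral tests cost $O(td\Lambda^4)$ and the regression tests cost $O(td^3\Lambda^5)$. The prediction steps cost $O(td^4\Lambda^3)$ operations and $O(td^2\Lambda)$ projections. ∎

## D Detail on the fast rates

**Proof of Corollary 1.** Strong convexity gives
$$\mathrm{Reg}_T(u)\le\sum_t\langle g_t,x_t-u_t\rangle-\tfrac\mu2\|u-x\|^2.$$
Apply Theorem 1 with $v=u$, and use $as-\mu s^2/2\le a^2/(2\mu)$. ∎

**Proof of Corollary 2.** First suppose that bounds $\hat Y$ and $\hat T$ are known. Use the ball of radius $\hat Y$, with $G=4\hat Y$ and $\varepsilon=\hat Y$. Since $y_t\in\mathcal X$, we have $\langle y_t-x_t,\nu_t\rangle\le0$, so the gradient is never corrected. Theorem 1 therefore holds for all $u$, bounded or not. As in Corollary 1, the regret on every prefix is $O(\mathrm{ord}(u)\hat Y^2\log^4\hat T)$.

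In general, start with $\hat T=2$ and $\hat Y=0$, and predict zero while $\hat Y=0$. When $t$ exceeds $\hat T$, square $\hat T$ and restart. When $\|y_t\|>\hat Y$, set $\hat Y=2\|y_t\|$ and restart from the next round. The triggering round costs at most the new $\hat Y^2$.

Restricting $u$ to an interval does not increase its order. Each restart multiplies $\hat Y^2\log^4\hat T$ by at least four, and at the end $\hat Y\le2Y$ and $\hat T\le T^2$. Summing the geometric series proves the regret bound. Applying Theorem 2 to each run proves the time bound. ∎

**Proof of Corollary 3.** Fix an integer $m\ge1$. Cut time greedily into at most $3m$ intervals of length at most $\lceil T/m\rceil$, so that the steps inside each interval contribute at most $P/m$ to $P$ and at most $V/m$ to $V$.

On an interval starting at $a$, write $s_{t+1}=A_as_t+w'_t$, where $|w_t'|\le|w_t|+V/m$. With $P'=P+VT/m$, the norms of these perturbations sum to at most $P'/m$ on each interval.

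On that interval, let $v_t=CA_a^{t-a}s_a$. By Cayley–Hamilton, $\mathrm{ord}(v)\le3km$. Also $\|u-v\|\le\sqrt TP'/m$.

For each internal step $j$, let $z^{(j)}_t=CA_a^{t-j-1}w'_j$ for $t>j$ in the same interval, and zero elsewhere. Then
$$u=v+\sum_jz^{(j)},\qquad\mathrm{ord}(z^{(j)})\le k+2,\qquad\|z^{(j)}\|\le|w'_j|\sqrt{T/m}.$$
Theorem 1, the triangle inequality for $\|v-x\|$, and strong convexity give
$$\mathrm{Reg}_T(u)=O\Big(\Lambda^4km+\Lambda^2(P+VT/m)\sqrt{kT/m}\Big).$$
Take $m=\big\lceil\max\{1,\ (P^2T/k)^{1/3},\ (V^2T^3/k)^{1/5}\}\big\rceil$. ∎

**Proof of Proposition 1.** We use the standard hypercube argument. Let $z^{(1)},\dots,z^{(M)}$ have disjoint supports, with $1\lesssim\|z^{(j)}\|^2\le1/6$. Put $u=\sum_j\sigma_jz^{(j)}$ with independent uniform signs. Given $u$, draw independent labels $y_t\in\{\pm1\}$ with means $u_t$. The expected regret is $\sum_t\mathbb E(x_t-u_t)^2$.

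Flipping $\sigma_j$ changes the law of the labels by KL divergence at most $3\|z^{(j)}\|^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So even given all labels and all other signs, $\sigma_j$ has expected conditional variance at least $1/2$. The expected regret is therefore at least $\frac12\sum_j\|z^{(j)}\|^2\gtrsim M$.

For the first bound, let
$$m=\min\big\{\lfloor T/k\rfloor,\ \max\{1,\lfloor(P^2T/k)^{1/3}\rfloor\}\big\},\qquad q=\lfloor T/(km)\rfloor.$$
Split time into $m$ nearly equal segments. For each segment and each residue modulo $k$, take a sequence equal to $(12q)^{-1/2}$ on those rounds. There are between $q$ and $2q$ such rounds, and $M=km$. Every signed sum has the form (4), with a fixed cyclic shift and the $\ell_\infty$ norm. The perturbations occur between segments and total at most
$$2(m-1)(12q)^{-1/2}\le(m-1)\sqrt{km/T}\le P.$$

For the second bound, assume $V>0$ and let $h=\lceil(T/V)^{2/5}\rceil$. If $2h>T$, the claimed bound is $O(1)$ and follows from the first. Otherwise, take $M=\lfloor T/(2h)\rfloor$ segments of length $2h$. On each, let the phase $\varphi_t$ be a signed tent of height $(12h)^{-1/2}$ that starts from and returns to zero. Put $u_t=\sin\varphi_t$.

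This has the form (4), with $w_t=0$ and $A_t$ the planar rotation by $\varphi_{t+1}-\varphi_t$. The total variation of $A_t$ is at most
$$4M(12h)^{-1/2}/h\le Th^{-5/2}\le V.$$
Finally, $M\gtrsim\min\{T,V^{2/5}T^{3/5}\}$. ∎
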